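# On Uniform Convex Phase Retrieval for Sparse Signals with Known Random Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phase retrieval asks for a signal given only the magnitudes of its Fourier transform. For a real signal of length $n$ with a known random support of size $k$, Jaganathan, Oymak and Hassibi proved that a semidefinite relaxation succeeds with high probability if the values are independent Gaussians and $k=O(n^{1/2-\epsilon})$.**

**In this paper, we allow nearly linear sparsity and let the values be chosen adversarially after the support is drawn. We require only that the signal be $B$-spread: entries larger than $B$ times the root mean square on the support carry at most a fraction $1/\log^2 n$ of the energy. For an absolute constant $C$, large $n$, and $(B\log n)^C\le k\le n/((B\log\log n)^C\log n)$, we prove that with probability at least $1-1/n$ the relaxation recovers all real $B$-spread signals on the support simultaneously. Under noise, the error in the lifted matrix is at most an absolute constant times the noise level. No method has such a guarantee when $k\gg n\log\log n/\log n$, even for $B=2$. For each fixed $B\ge2$, the threshold for uniform stable recovery is therefore $n/(\log n)^{1+o(1)}$.**

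***Index Terms*—Phase Retrieval, Semidefinite Relaxation, Sparse Signals, Uniform Recovery, Uncertainty Principles**

## I. Introduction

Detectors in crystallography and optics record the intensity of a diffracted wave and lose its phase [3]. Reconstructing the object from such data is the phase retrieval problem. It cannot be solved without prior information, and the classical iterative methods [4] rely in particular on knowledge of the support.

Semidefinite relaxation [5] is well understood when the measurement vectors are random. For Gaussian vectors, one draw serves all signals [6], and trace minimization is unnecessary [7]. For subgaussian vectors, the same is true after very peaky signals are excluded [8], [9]. Guarantees are also available for Fourier measurements with random masks; see [10] and its references. These arguments use independent measurement vectors or masks, which a single unmasked Fourier transform does not provide.

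For the unmasked problem, Jaganathan, Oymak and Hassibi [1] proved that the relaxation recovers a Gaussian signal on a known random support of size $O(n^{1/2-\epsilon})$. Their later work [2] also recovers the support at this sparsity from oversampled data, and is robust to noise up to $O(n^{1/4-\epsilon})$. The proof in [1] uses the autocorrelation entries to which only one pair of support points contributes. Such entries become rare beyond the square-root scale.

The closest later results that we know concern stability rather than algorithms. Ghosh and Rigollet [11] obtained local estimates within a class of symmetric random signals, up to sparsity $n/\log^5n$. Zhang and Zhang [12] proved local stability at generic signals on random supports of size up to $n^{1-\epsilon}$, without a bound on the constant. Their quantitative bounds, which are global for nonnegative signals of bounded dynamic range, require $k=O(\sqrt n)$.

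In this paper, we prove that one random support serves all $B$-spread real signals at once, for
$$(B\log n)^C\le k\le \frac{n}{(B\log\log n)^C\log n}.$$
The recovery is exact and globally stable, with an absolute constant (Theorem IV.1). The class includes Gaussian signals with high probability, and all signals of bounded dynamic range on the support, whatever their signs. We also show that the first power of $\log n$ in the upper limit cannot be lowered (Theorem V.1). Our theorem concerns the relaxation that uses all the measurements, program (17) of [1], and not the weaker entrywise program through which [1] analyzes it.

The main step is a central limit theorem in the spirit of Salem and Zygmund [13]. Here it must hold for all coefficient vectors at once, and under weights that may concentrate on few frequencies. Its proof combines a Lindeberg-type expansion with a sequential test that sets aside a small part of the support. Counting coefficients in dyadic blocks follows the work of Bourgain on $\Lambda(p)$ sets [14]. We also use inequalities from [15] and [16], and Maurey's empirical method as applied in [17].

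Section II fixes the model. Section III studies the spectra of signals on a random support. Section IV analyzes the convex program. Section V gives the converse and concludes, and the Appendix proves three auxiliary lemmas.

## II. Problem Setup

Signals are indexed by $\mathbb Z_n$. The known support $S$ is a uniformly random $k$-element subset of $\mathbb Z_n$. We write $\mathbb R^S$ and $\mathbb C^S$ for the vectors that vanish outside $S$; their entries on $S$ may also be zero. The Euclidean norm is $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and logarithms are natural. Put
$$\chi_s(\omega)=e^{-2\pi i s\omega/n},\qquad \hat x=\sum_s x_s\chi_s,\qquad \langle F\rangle=\frac1n\sum_{\omega\in\mathbb Z_n}F(\omega).$$
The spaces $L^r$ refer to the average $\langle\cdot\rangle$, so $\|\hat x\|_{L^2}=\|x\|$. The $L^2$ distance between two power spectra equals the Euclidean distance between the corresponding cyclic autocorrelations. The task is to recover $x\in\mathbb R^S$, up to sign, from $|\hat x|^2$.

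For $B\ge1$, we call $x\in\mathbb R^S$ **$B$-spread** if
$$\sum_{s:\ |x_s|>B\|x\|/\sqrt k}x_s^2\le\frac{\|x\|^2}{\log^2n}.\tag{1}$$
Every $x$ with $\|x\|_\infty\le B\|x\|/\sqrt k$ qualifies. Independent standard Gaussian values qualify with $B=\log\log n$, with probability tending to one as $k,n\to\infty$. Indeed, $\|x\|^2\ge k/2$ with high probability, and the entries above $B/\sqrt2$ have expected energy $O(ke^{-B^2/5})=o(k/\log^2n)$.

Let $\Lambda=\log\log n$. In Sections III, IV and the Appendix, $C\ge120$ is a parameter, $n$ is sufficiently large in terms of $C$, and
$$(B\log n)^C\le k\le\frac{n}{(B\Lambda)^C\log n}.\tag{2}$$
Constants in $O(\cdot)$ are absolute; in particular, they do not depend on $C$ or $B$. Define
$$p=\frac kn,\qquad L=\log\frac1p,\qquad A=BL,\qquad K^2=\Lambda^7\log n,$$
$$m=\Big\lceil\frac{k}{A^8}\Big\rceil,\qquad m'=\Big\lceil\frac{k}{(B\log n)^8}\Big\rceil .$$
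We will use the relations
$$\Lambda\le\log(B\log n)\le L\le\log n,\qquad m'\le m,\qquad m\ge A^{C-8},\qquad pK^2\le A^{-C/2}.\tag{3}$$
Only the last needs an argument. Let $D=\log(1/(pK^2))$. By (2), $D\ge(C-7)\log(B\Lambda)$, so $D$ is large. Also $L\le D+2\Lambda\le D\Lambda$. Hence $\log A\le D/(C-7)+\log D\le 2D/C$.

## III. Spectra of Signals on a Random Support

In this section, we show that the spectrum of a spread signal is nearly Gaussian, and nearly independent of the spectrum of any orthogonal signal on the same support. The difficulty is that the second signal is arbitrary, so its spectrum may be concentrated.

### A. Bounds on Spectral Concentration

The following three lemmas are proved in the Appendix. Each of them holds with probability at least $1-n^{-2}$ over $S$.

**Lemma III.1.** *Every $h\in\mathbb R^S$ with $\|h\|\le1$ satisfies $\|\hat h\,1_{\{|\hat h|>K\}}\|_{L^2}=O(1/\Lambda)$.*

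**Lemma III.2.** *Every $h\in\mathbb R^S$ with $\|h\|\le1$ and $\|h\|_\infty\le1/\sqrt{m'}$ satisfies $\|\hat h\,1_{\{|\hat h|>L^2\}}\|_{L^2}=O(L^{-1/4})$.*

**Lemma III.3.** *For every $f\in\mathbb R^S$ with $\|f\|\le1$ and at most $m$ nonzero entries, and every $z\in\mathbb R^S$ with $\|z\|_\infty\le B/\sqrt k$,*
$$\big\langle|\hat f|^2\min(1,|\hat z|^2)\big\rangle=O\big(\|z\|^2+\Lambda^{-1/2}\big).$$

### B. A Uniform Gaussian Approximation

Let $\mathcal P$ consist of the following six functions of $\zeta\in\mathbb C$:
$$1,\qquad|\zeta|^2,\qquad\Phi_u(\zeta)=\Big(\operatorname{Re}(\bar u\zeta)-\frac{|\zeta|}2-\frac1{10}\Big)_+^2\quad(u=\pm1,\pm i).$$
Let $\pi_K$ be the radial projection onto the disc of radius $K$. Let $\mathcal P_K$ consist of $e^{i\operatorname{Re}\zeta}$ and the functions $\Phi\circ\pi_K$ with $\Phi\in\mathcal P$. Every $\phi\in\mathcal P\cup\mathcal P_K$ satisfies
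$$|\phi(\zeta)|\le1+|\zeta|^2,\qquad|\phi(\zeta)-\phi(\zeta')|\le|\zeta-\zeta'|\,(1+|\zeta|+|\zeta'|),\tag{4}$$
and the members of $\mathcal P_K$ are bounded by $K^2$.

**Lemma III.4.** *With probability at least $1-n^{-2}$, the following holds for all $J\subset S$ with $|J|=m$, all $\phi\in\mathcal P_K$, and all $f\in\mathbb C^J$, $y\in\mathbb C^{S\setminus J}$ with*
$$\|f\|\le A,\qquad\|y\|\le A,\qquad\|y\|_\infty\le A/\sqrt m .$$
*There is a vector $z$ with $|z_s|\le|y_s|$ for every $s$ such that*
$$\|z\|\le\frac2A+\frac{22}{\sqrt C}\big(\|y\|+\sqrt m\,\|y\|_\infty\big)\tag{5}$$
*and, with $w=\phi(\hat f)$,*
$$\Big|\big\langle w\,e^{i\operatorname{Re}(\hat y-\hat z)}\big\rangle-\langle w\rangle\,e^{-\|y-z\|^2/4}\Big|\le\frac9A.\tag{6}$$

*Proof:* List $S$ as $s_1,\dots,s_k$ in uniformly random order. Put $\tau=1/(A^2\sqrt k)$ and $\delta=120/C$.

*Step 1: Descriptions.* A description of level $l\ge1$ consists of:

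- disjoint label sets $I_0,\dots,I_l\subset\{1,\dots,k\}$ with $|I_0|=m$ and $|I_a|=2^{a-1}m$ for $1\le a\le l$, except that $I_l$ is shorter if the labels run out;
- a function $\phi\in\mathcal P_K$;
- a vector $f^\circ$, indexed by $I_0$, from a fixed $A^{-2}$-net of the ball of radius $A$ in $\mathbb C^m$;
- for each $j\in I_1\cup\dots\cup I_l$, a value $y_j^\circ\in(A\sqrt k)^{-1}(\mathbb Z+i\mathbb Z)$ with $|y_j^\circ|\le A/\sqrt m$.

Descriptions involve labels only, and do not depend on the positions $s_j$. Let $N=2^lm$. There are at most $(ek/m)^N\le(eA^8)^N$ choices of the sets, $(3A^3)^{2m}$ choices of $f^\circ$, and $9A^{12}$ choices of each value. So there are at most $A^{24N}$ descriptions of level $l$.

*Step 2: A sequential test.* Fix a description. Reveal the positions with labels in $I_0$, and set
$$w^\circ=\phi\Big(\sum_{j\in I_0}f_j^\circ\chi_{s_j}\Big).$$
By (4), $\|w^\circ\|_{L^1}\le2A^2$, and so $\|w^\circ\|_{L^2}^2\le2A^2K^2$.

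Now reveal the positions in $I_1,\dots,I_l$, block by block and in increasing order of label within each block. We maintain a function $F$ of modulus one, initially $F=1$. The label $j$ is *accepted* if
$$|\langle w^\circ F\chi_t\rangle|\le\tau\quad\text{for all }t\in\{\pm s_j,\pm2s_j\},\tag{7}$$
and in that case $F$ is multiplied by $\exp(i\operatorname{Re}(y_j^\circ\chi_{s_j}))$. Otherwise $j$ is *rejected* and $F$ is unchanged.

By Parseval's identity, the inequality in (7) fails for at most $\|w^\circ\|_{L^2}^2/\tau^2$ values of $t$. Doubling is at most two-to-one on $\mathbb Z_n$, so at most six times as many positions cause a rejection. Given the past, $s_j$ is uniform on at least $n/2$ positions. By (3), the conditional probability of rejection is at most
$$\frac{12\|w^\circ\|_{L^2}^2}{\tau^2n}\le24A^6pK^2\le A^{-C/4}.$$
The probability of $\delta N$ or more rejections in $I_l$ is therefore at most $2^NA^{-C\delta N/4}=2^NA^{-30N}$.

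Take a union bound over all descriptions and levels. Outside an event of probability at most $A^{-m}\le n^{-2}$, every description of every level $l$ has fewer than $\delta2^lm$ rejections in $I_l$. We work outside this event from now on.

*Step 3: The rejected energy.* Let $J,\phi,f,y$ be given. Take $I_0$ to be the labels of $J$, and $f^\circ$ a net point within $A^{-2}$ of $f$. Obtain $y^\circ$ by rounding the real and imaginary parts of $y$ toward zero on the grid. Sort the labels outside $I_0$ by decreasing $|y_j^\circ|$, and cut them into blocks $I_1,I_2,\dots$ of the prescribed sizes. Run the test on all these blocks. Its outcome on $I_l$ depends only on the description of level $l$, so Step 2 applies to every block.

The rejected labels in $I_1$ contribute at most $2\delta m\|y\|_\infty^2$ to $\|y^\circ\|^2$. For $l\ge2$, each squared modulus in $I_l$ is at most $\|y^\circ_{I_{l-1}}\|^2/(2^{l-2}m)$. So the rejected labels in $I_l$ contribute at most $4\delta\|y^\circ_{I_{l-1}}\|^2$. The total rejected energy is at most
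$$2\delta m\|y\|_\infty^2+4\delta\|y\|^2 .$$
Define $z$ by requiring that $y-z$ equal $y^\circ$ at accepted positions and vanish elsewhere. Then $|z_s|\le|y_s|$. Since $\|y-y^\circ\|\le\sqrt2/A$, we obtain (5).

*Step 4: The accepted part.* For $|a|\le1$, Taylor's formula gives
$$e^{i\operatorname{Re}(a\chi_s)}-e^{-|a|^2/4}=\frac i2\,(a\chi_s+\bar a\chi_{-s})-\frac18\,(a^2\chi_{2s}+\bar a^2\chi_{-2s})+\rho,\qquad|\rho|\le|a|^3 .$$
By (7), accepting $j$ multiplies $\langle w^\circ F\rangle$ by $e^{-|y_j^\circ|^2/4}$, up to an additive error of at most $2\tau|y_j^\circ|+2A^2|y_j^\circ|^3$. The multipliers are at most one. Hence the accumulated error is at most
$$2\tau\sqrt k\,A+2A^5/\sqrt m\le3/A .$$
At the end, $F=e^{i\operatorname{Re}(\hat y-\hat z)}$. Finally, (4) gives $\|w-w^\circ\|_{L^1}\le A^{-2}(1+2A)\le3/A$. Replacing $w^\circ$ by $w$ in both terms yields (6). ■

### C. Asymptotic Independence

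Call $S$ *regular* if it satisfies the conclusions of Lemmas III.1–III.4. This has probability at least $1-1/n$. Call a sequence of instances $(C,n,B,k,S)$ *admissible* if $C\to\infty$, $n\to\infty$, each instance meets the standing assumptions of Section II, and each $S$ is regular. Along such a sequence, $A\to\infty$.

We suppress the index of the sequence and regard spectra as random variables on $\mathbb Z_n$ with the uniform measure. Let $Z$ be a standard complex Gaussian, so that $\mathbb E|Z|^2=1$ and $\mathbb Ee^{i\operatorname{Re}(\xi Z)}=e^{-|\xi|^2/4}$.

**Theorem III.1.** *Along an admissible sequence, let $x,g\in\mathbb R^S$ be orthogonal unit vectors, with $x$ being $B$-spread. For every fixed $\Phi\in\mathcal P$ and every fixed bounded continuous $\psi:\mathbb C\to\mathbb R$,*
$$\langle\Phi(\hat g)\psi(\hat x)\rangle-\langle\Phi(\hat g)\rangle\,\mathbb E\psi(Z)\to0.\tag{8}$$

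*Proof:* It suffices to prove (8) along some subsequence of any given subsequence.

Let $J\subset S$ hold the $m$ entries of $g$ of largest modulus. Write $g=g_0+g_1$, with $g_0$ supported on $J$ and $g_1$ off $J$. Write $x=x_e+x_0+x_1$. Here $x_e$ holds the entries of modulus above $B/\sqrt k$, while $x_0$ and $x_1$ hold the remaining entries on and off $J$. Then
$$\|x_e\|\le\frac1{\log n},\qquad\|x_0\|^2\le\frac{mB^2}k\to0,\qquad\|x_1\|_\infty,\ \|g_1\|_\infty\le\frac1{\sqrt m}.$$
Also $\|x_1\|\to1$ and $x_1^Tg_1=-(x_e+x_0)^Tg\to0$. After passing to a subsequence, $\|g_1\|\to\gamma$, the averages $\langle\Phi(\hat g_0)\rangle$ converge, and $\hat g_0$ converges in distribution to some $U$. We treat the two terms of
$$\Phi(\hat g)=\Phi(\hat g_0)+\Delta,\qquad\Delta=\Phi(\hat g_0+\hat g_1)-\Phi(\hat g_0),$$
separately.

*The term $\Delta$.* Fix $\xi_0,\xi_1,\xi_2\in\mathbb C$. Apply Lemma III.4 with
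$$\phi(\zeta)=e^{i\operatorname{Re}\zeta},\qquad f=\xi_0g_0,\qquad y=\xi_1x_1+\xi_2g_1 .$$
Since $C\to\infty$, (5) gives $\|z\|\to0$. As $|w|=1$, Parseval's identity lets us remove $z$ from (6) and replace $\hat x_1$ by $\hat x$. We obtain
$$\big\langle e^{i\operatorname{Re}(\xi_0\hat g_0+\xi_1\hat x+\xi_2\hat g_1)}\big\rangle\to\mathbb Ee^{i\operatorname{Re}(\xi_0U)}\;e^{-(|\xi_1|^2+\gamma^2|\xi_2|^2)/4}.$$
By Lévy's continuity theorem, $(\hat g_0,\hat x,\hat g_1)$ converges in distribution to $(U,Z,\gamma Z')$. Here $Z'$ is a copy of $Z$ and the three components are independent.

Since $\langle|\hat g_1|^2\rangle\to\gamma^2=\mathbb E|\gamma Z'|^2$, the sequence $|\hat g_1|^2$ is uniformly integrable. By (4),
$$|\Delta|\le|\hat g_1|\,(1+2|\hat g_0|+|\hat g_1|),$$
and the second factor is bounded in $L^2$. By Cauchy–Schwarz, $\Delta$ is uniformly integrable too. We may therefore pass to the limit in both averages, and independence gives
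$$\langle\Delta\,\psi(\hat x)\rangle-\langle\Delta\rangle\,\mathbb E\psi(Z)\to0.\tag{9}$$

*The term $\Phi(\hat g_0)$.* Put $w=\Phi(\pi_K\hat g_0)\ge0$. Lemma III.1 and (4) give $\|w-\Phi(\hat g_0)\|_{L^1}\to0$. Moreover,
$$w\le1+|\hat g_0|^2,\qquad\langle w\rangle\le2,\qquad\|w\|_{L^2}\le\sqrt2K .$$
Fix $\xi\in\mathbb C$ and apply Lemma III.4 with $\phi=\Phi\circ\pi_K$, $f=g_0$ and $y=\xi x_1$. Then
$$\xi x-(y-z)=\xi x_e+z',\qquad z'=\xi x_0+z,$$
where $\|z'\|\to0$ and $\|z'\|_\infty\le|\xi|B/\sqrt k$. Replacing $\hat y-\hat z$ by $\xi\hat x$ changes the first average in (6) by at most
$$|\xi|\,\langle w|\hat x_e|\rangle+2\big\langle w\min(1,|\hat z'|)\big\rangle\le\frac{\sqrt2\,|\xi|K}{\log n}+2\sqrt2\,\big\langle(1+|\hat g_0|^2)\min(1,|\hat z'|^2)\big\rangle^{1/2}.$$
The first term tends to zero by the definition of $K$. The second tends to zero by Parseval's identity and Lemma III.3, applied to the real and imaginary parts of $z'/(1+|\xi|)$. Hence
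$$\langle w\,e^{i\operatorname{Re}(\xi\hat x)}\rangle-\langle w\rangle e^{-|\xi|^2/4}\to0\qquad\text{for every }\xi .$$
Apply Lévy's theorem to the law of $\hat x$ under the finite positive measure with density $w$. It gives $\langle w\,\psi(\hat x)\rangle-\langle w\rangle\mathbb E\psi(Z)\to0$. The same then holds with $\Phi(\hat g_0)$ in place of $w$. Adding (9) proves (8). ■

## IV. Convex Algorithm for Uniform Recovery

### A. Semidefinite Relaxation

For a real symmetric matrix $X$ indexed by $S$, define
$$\hat X=\sum_{s,t\in S}X_{st}\,\chi_s\overline{\chi_t}.$$
Then $\langle\hat X\rangle=\operatorname{tr}X$, and $\hat X=|\hat x|^2$ when $X=xx^T$. The relaxation studied in [1] is
$$\text{minimize }\operatorname{tr}X\qquad\text{subject to}\qquad\hat X=|\hat x|^2,\quad X\succeq0.\tag{10}$$
The constraints already fix the trace, so (10) is a feasibility problem. For noisy data $b=|\hat x|^2+e$, we use
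$$\text{minimize }\|\hat X-b\|_{L^2}\qquad\text{subject to}\qquad X\succeq0.\tag{11}$$
Neither program needs to know $B$ or the noise level.

### B. Performance Analysis of the Convex Program

As in [5], [6], we split the error into a tangent part and a positive semidefinite part. Positivity gives a one-sided constraint on the tangent part, of the kind used in [18], [19]. This forces the tangent part to point along $-xx^T$. We then obtain a contradiction at the frequencies where $\hat x$ is small.

**Theorem IV.1.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $B\ge1$, and let*
$$(B\log n)^C\le k\le\frac{n}{(B\log\log n)^C\log n}.$$
*With probability at least $1-1/n$ over a uniformly random $k$-element support $S$,*
$$\|X-xx^T\|_*\le C\,\big\|\hat X-|\hat x|^2\big\|_{L^2}\tag{12}$$
*for all $B$-spread $x\in\mathbb R^S$ and all real symmetric $X\succeq0$ indexed by $S$. In particular, for every such $x$, the matrix $xx^T$ is the only feasible point of (10).*

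*Proof:* Suppose that no $C$ works. Then there is an admissible sequence of instances, each with a pair $x,X$ that violates (12) for the current value of $C$. Since (12) is immediate for $x=0$, we may assume $\|x\|=1$.

Let $\Pi=I-xx^T$ on $\mathbb R^S$. We can write
$$X-xx^T=xh^T+hx^T+W,\qquad W=\Pi X\Pi\succeq0,$$
with $h\in\mathbb R^S$. The nuclear norm of this matrix is at most $2\|h\|+\operatorname{tr}W$. Multiply $h$ and $W$ by a common positive number so that $\|h\|+\operatorname{tr}W=1$. The violation of (12) now says that
$$R=2\operatorname{Re}\big(\hat x\,\overline{\hat h}\big)+\hat W\qquad\text{satisfies}\qquad\|R\|_{L^2}\le2/C\to0.\tag{13}$$
Write $h=\alpha x+\sigma g$, where $g\in\mathbb R^S$ is a unit vector orthogonal to $x$, $|\alpha|\le1$ and $0\le\sigma\le1$.

*Step 1: $\sigma\to0$.* Otherwise $\sigma\ge\sigma_0>0$ along a subsequence. Since $\hat W\ge0$,
$$R\ge2\sigma\Big(\operatorname{Re}\big(\hat x\,\overline{\hat g}\big)-|\hat x|^2/\sigma_0\Big).$$
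Let $r=\sigma_0/30$. Choose a continuous $\psi:\mathbb C\to[0,1]$, not identically zero, supported in the disc of radius $r/2$ about $r$. For $u\in\{\pm1,\pm i\}$, put $\psi_u(\nu)=\psi(\bar u\nu)$.

Wherever $\psi_u(\hat x)>0$, we have $|\hat x-ru|\le r/2$ and $|\hat x|^2/\sigma_0\le r/10$. At those frequencies,
$$\operatorname{Re}\big(\hat x\,\overline{\hat g}\big)-\frac{|\hat x|^2}{\sigma_0}\ge r\Big(\operatorname{Re}(\bar u\hat g)-\frac{|\hat g|}2-\frac1{10}\Big).$$
It follows that $R^2\ge4\sigma_0^2r^2\,\Phi_u(\hat g)\psi_u(\hat x)$ at every frequency. Average over the frequencies and the four values of $u$. Theorem III.1 and the rotation invariance of $Z$ give
$$\|R\|_{L^2}^2\ge\sigma_0^2r^2\,\mathbb E\psi(Z)\sum_u\langle\Phi_u(\hat g)\rangle-o(1).$$
For every $\zeta$, some $u$ has $\operatorname{Re}(\bar u\zeta)\ge|\zeta|/\sqrt2$. Hence $\sum_u\Phi_u(\zeta)\ge(|\zeta|/5-1/10)_+^2$. Since $\|\hat g\|_{L^2}=1$, the triangle inequality gives $\sum_u\langle\Phi_u(\hat g)\rangle\ge1/100$. As $\mathbb E\psi(Z)>0$, this contradicts (13).

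*Step 2: The remaining direction.* We have $\langle R\rangle=2\alpha+\operatorname{tr}W\to0$. By Step 1, $|\alpha|+\operatorname{tr}W\to1$. Therefore $\alpha\to-1/3$ and $\operatorname{tr}W\to2/3$.

Theorem III.1 with $\Phi=1$ gives
$$\big\langle|\hat x|^2e^{-|\hat x|^2}\big\rangle\to\mathbb E\,|Z|^2e^{-|Z|^2}=\tfrac14 .$$
With $\Phi=|\zeta|^2$, it gives
$$\big\langle|\hat v|^2e^{-|\hat x|^2}\big\rangle\to\mathbb E\,e^{-|Z|^2}=\tfrac12$$
for every sequence of unit vectors $v\in\mathbb R^S$ orthogonal to $x$. This convergence is uniform in $v$, because we may take the worst $v$ in each instance. The matrix $W$ is a nonnegative combination of such matrices $vv^T$, with total weight $\operatorname{tr}W$. Consequently,
$$\big\langle R\,e^{-|\hat x|^2}\big\rangle=2\alpha\big\langle|\hat x|^2e^{-|\hat x|^2}\big\rangle+O(\sigma)+\big\langle\hat We^{-|\hat x|^2}\big\rangle\to-\frac23\cdot\frac14+\frac23\cdot\frac12=\frac16 .$$
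This contradicts (13). ■

**Corollary IV.1.** *On the event of Theorem IV.1, let $x\ne0$ be $B$-spread and let $e$ be arbitrary real noise. Let $X^\sharp$ solve (11), and let $x^\sharp x^{\sharp T}$ be a best rank-one approximation of $X^\sharp$. Then*
$$\|X^\sharp-xx^T\|_*\le2C\|e\|_{L^2},\qquad\min_\pm\|x^\sharp\pm x\|\le6C\,\frac{\|e\|_{L^2}}{\|x\|}.$$

*Proof:* The matrix $xx^T$ is feasible for (11), so $\|\hat X^\sharp-|\hat x|^2\|_{L^2}\le2\|e\|_{L^2}$. The first bound follows from (12). For the second, use
$$\frac{\|x^\sharp-x\|\,\|x^\sharp+x\|}{\sqrt2}\le\|x^\sharp x^{\sharp T}-xx^T\|_F\le2\|X^\sharp-xx^T\|_F$$
together with $\max_\pm\|x^\sharp\pm x\|\ge\|x\|$. ■

Taking $X=x'x'^T$ in (12) also gives global stability of the nonconvex problem at every $B$-spread signal. The competitor $x'\in\mathbb R^S$ is arbitrary, and no nonnegativity is needed.

## V. Limits of Uniform Recovery

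In this section, we show that the factor $\log n$ in (2) is necessary up to powers of $\log\log n$. The obstruction is a short interval or coset inside the support. Bourgain used cosets in a similar way to obtain a lower bound for the Walsh system; see the appendix of [15].

**Theorem V.1.** *Let $\kappa\ge16$ and $\kappa\,n\log\log n/\log n\le k\le n$. With probability tending to one as $n\to\infty$, the following hold.*

*(i) There are $2$-spread signals $x,x'\in\mathbb R^S$ with $x'\ne\pm x$ and*
$$\big\||\hat x|^2-|\hat x'|^2\big\|_{L^2}\le\frac5{\sqrt\kappa}\,\|xx^T-x'x'^T\|_* .$$

*(ii) If $n$ is a power of two, there are $2$-spread signals $x,x'\in\mathbb R^S$ with $x'\ne\pm x$ and $|\hat x|=|\hat x'|$.*

*Proof:* Let $\ell$ be the largest power of two not exceeding $\log n/(4\Lambda)$. Then $p\ell\ge\kappa/8$ and $(p/2)^\ell\ge n^{-1/2}$. We can couple $S$ so that, except with probability $e^{-k/6}$, it contains a set that includes each point independently with probability $p/2$. So among any $\lfloor n/\ell\rfloor$ fixed disjoint sets of size $\ell$, at least one lies in $S$ with probability $1-o(1)$.

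In both parts, we choose such a set $I\subset S$ and a vector $y\in\{0,\pm1\}^S$ with $\|y\|^2\ge k/2$. We then take $x=y+t1_I$ and $x'=y-t1_I$. For small $t>0$, both signals are $2$-spread, and
$$\big\||\hat x|^2-|\hat x'|^2\big\|_{L^2}\le4t\,\|y*1_I\|,\qquad\|xx^T-x'x'^T\|_*=4t\sqrt\ell\,\|y\|,\tag{14}$$
where $*$ is cyclic convolution.

For (i), let $I$ be an interval. List $S$ in increasing order and pair the first point with the second, the third with the fourth, and so on. Let $y$ equal $(1,-1)$ or $(-1,1)$ on each pair, independently and with equal probability, and let it vanish on any unpaired point. The gaps $d_j$ within the pairs sum to at most $n$, so
$$\mathbb E\|y*1_I\|^2=\sum_j\|1_I-1_{I+d_j}\|^2\le2\sum_jd_j\le2n .$$
For some choice of signs, the ratio of the two quantities in (14) is at most $\sqrt{2n/((k-1)\ell)}\le5/\sqrt\kappa$.

For (ii), let $I$ be a coset of the subgroup of order $\ell$. Pair the points of $S$ within each coset. At most $n/\ell\le k/2$ points remain unpaired. Let $y$ equal $(1,-1)$ on each pair and vanish elsewhere. Then $y*1_I=0$, and (14) gives the claim. ■

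Suppose an estimator returns $xx^T$ with nuclear-norm error at most $C'\|e\|_{L^2}$, for all $2$-spread $x$ and all noise $e$. Part (i) forces $C'\ge\sqrt\kappa/5$. So for fixed $B\ge2$, uniform recovery with a bounded stability constant is possible up to $n/((\log\log n)^{O(1)}\log n)$, and impossible for $k\gg n\log\log n/\log n$.

A polynomial dependence on $B$ is also unavoidable. For any $S$ with $k\ge2$, averaging gives a shift $d\ne0$ such that $T=S\cap(S-d)$ has at least $k(k-1)/n$ points. Give $T$ distinct values in $[1,2]$. The resulting signal and its shift by $d$ both lie in $\mathbb R^S$ and have the same Fourier magnitudes. They are $B$-spread as soon as $B^2\ge4n/(k-1)$.

The constant $C$ in Theorem IV.1 comes from a compactness argument, and we have not made it explicit or determined the exact power of $\log\log n$. The simulations in [1] indicate recovery of typical Gaussian signals at linear sparsity. Theorem V.1 shows that no bound of the form (12) can hold there for all spread signals at once.

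## VI. Appendix

### A. Cited Inequalities

Let $\beta_s$, $s\in\mathbb Z_n$, be independent indicators of mean $2p$, and let $S'=\{s:\beta_s=1\}$. By Chernoff's bound, we can couple the two sets so that $S\subset S'$ except with probability $e^{-k/4}$. We use the following results.

**(a)** [20, Theorem 6.10]. If $Q$ is convex and $\lambda$-Lipschitz on $[0,1]^n$ in the Euclidean norm, then $\Pr\{Q(\beta)>\mathbb EQ(\beta)+t\}\le e^{-t^2/(2\lambda^2)}$.

**(b)** [15, Theorem 1]. Let $E$ be a Banach space in which
$$\Big\|\frac{v+v'}2\Big\|_E^2+\lambda^{-2}\Big\|\frac{v-v'}2\Big\|_E^2\le\frac{\|v\|_E^2+\|v'\|_E^2}2\quad\text{for all }v,v'.$$
Let $T_2(E^*)$ be the type 2 constant of its dual. For $Y_1,\dots,Y_n\in E^*$ and independent random signs $\varepsilon_s$,
$$\mathbb E\sup_{\|v\|_E\le1}\Big|\sum_s\varepsilon_sY_s(v)^2\Big|=O\Big(\lambda^4\,T_2(E^*)\sqrt{\log n}\,\max_s\|Y_s\|_{E^*}\sup_{\|v\|_E\le1}\Big(\sum_sY_s(v)^2\Big)^{1/2}\Big).$$

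**(c)** [16, Theorem 1.5], stated in the equivalent $\ell_\infty\to\ell_1$ norm. If $\Gamma$ is a real symmetric $n\times n$ matrix with zero diagonal and columns $\Gamma_s$, then
$$\mathbb E\|\Gamma_{S'\times S'}\|_{\infty\to1}=O\Big(p^2\|\Gamma\|_{\infty\to1}+p^{3/2}\sum_s\|\Gamma_s\|\Big).$$

We also need a dual form of the quantity in Lemmas III.1 and III.2. The functions $c_s=\operatorname{Re}\chi_s-\operatorname{Im}\chi_s$ form a real orthonormal basis of $L^2$, and $|c_s|\le\sqrt2$. For real $h$, the function $\tilde h=\sum_s h_sc_s$ satisfies $\tilde h(\omega)^2+\tilde h(-\omega)^2=2|\hat h(\omega)|^2$. If $\|h\|\le1$, the set $\Omega=\{|\hat h|>\theta\}$ is symmetric and has density at most $\theta^{-2}$. Therefore
$$\|\hat h\,1_\Omega\|_{L^2}=\|\tilde h\,1_\Omega\|_{L^2}=\sum_sh_su_s(v),\qquad u_s(v)=\langle vc_s\rangle,\tag{15}$$
for some real $v$ supported on $\Omega$ with $\|v\|_{L^2}\le1$. Such a $v$ satisfies $\|v\|_{L^1}\le1/\theta$ and $\sum_su_s(v)^2\le1$.

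### B. Proof of Lemma III.1

We use the interpolating norm from the proof of [15, Proposition 1]. Let $r=1+1/\log K$, and let $E$ be the space of real functions on $\mathbb Z_n$ with
$$\|v\|_E^2=\|v\|_{L^2}^2+K^2\|v\|_{L^r}^2 .$$
As noted there, the uniform convexity of $L^r$ gives the hypothesis of (b) with $\lambda^2=O(\log K)$. Also, $E^*$ is a quotient of $L^2\oplus_2L^{r/(r-1)}$, so $T_2(E^*)=O(\sqrt{\log K})$. Thus $\lambda^4T_2(E^*)=O(\Lambda^{5/2})$. Moreover, $|u_s(v)|\le\sqrt2\,\|v\|_E/K$.

Define
$$Q(\beta)=\sup_{\|v\|_E\le1}\Big(\sum_s\beta_s^2u_s(v)^2\Big)^{1/2}.$$
Symmetrization and (b), with $Y_s=\beta_su_s$, give
$$\mathbb EQ^2\le2p+O\big(\Lambda^{5/2}K^{-1}\sqrt{\log n}\big)\,\mathbb EQ=2p+O(1/\Lambda)\,\mathbb EQ .$$
Since $p\le1/\log n$, it follows that $\mathbb EQ=O(1/\Lambda)$. The function $Q$ is convex and $(\sqrt2/K)$-Lipschitz. By (a), $Q=O(1/\Lambda)$ except with probability $e^{-K^2/(4\Lambda^2)}\le n^{-3}$.

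For $v$ as in (15) with $\theta=K$, Hölder's inequality gives $K\|v\|_{L^r}\le K^{2-2/r}\le e^2$. So $\|v\|_E\le8$. When $S\subset S'$, the right side of (15) is at most $8Q$. ■

### C. Proof of Lemma III.2

Put $\eta=L^{-3/2}$ and $j_0=\lceil m'/L\rceil$. By (2) and (3), $j_0\ge\log^2n$ and $\log(n/j_0)\le10L$. We claim that the following holds with probability at least $1-n^{-2}$. For every real $v$ with $\|v\|_{L^2}\le1$ and $\|v\|_{L^1}\le L^{-2}$, and every $j_0\le j\le k$, fewer than $j$ points $s\in S$ have $|u_s(v)|\ge\sqrt{\eta/j}$.

Fix $j$, and set $t=\sqrt{\eta/j}$ and $M=\lceil j/L^{5/4}\rceil$. The vector $u=(u_s(v))_s$ lies in the convex hull of the $2n$ vectors $\pm L^{-2}(c_s(\omega))_s$, $\omega\in\mathbb Z_n$. Let $\tilde u$ be the average of $M$ independent samples from these vectors, each with mean $u$. By Hoeffding's inequality,
$$\Pr\{|\tilde u_s-u_s|>t/4\}\le2e^{-Mt^2L^4/64}\le2e^{-L^{5/4}/64}\le\frac j{2n}.$$
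So some such average differs from $u$ by more than $t/4$ in at most $j/2$ coordinates. For this average, the set $T=\{s:|\tilde u_s|\ge3t/4\}$ has size at most $4/t^2+j/2\le5j/\eta$. If the claim fails for $v$ and $j$, then $|S\cap T|\ge j/2$.

The possible averages do not depend on $S$ or $v$, and their number is at most
$$(3en/M)^M=e^{O(jL^{-1/4})}\le e^{j/2}.$$
For a fixed set $T$ of size at most $5j/\eta$,
$$\Pr\{|S\cap T|\ge j/2\}\le(10ep/\eta)^{j/2}\le e^{-j},$$
because $p=e^{-L}$. Summing $e^{-j/2}$ over $j\ge j_0$ proves the claim.

Now use (15) with $\theta=L^2$, and order the points of $S$ by decreasing $|u_s|$. Apply Cauchy–Schwarz separately to the first $j_0$ points and to the rest. This gives
$$\sum_sh_su_s\le\|h\|_\infty\sqrt{j_0}+\Big(\sum_{j_0<j\le k}\frac\eta j\Big)^{1/2}=O\big(L^{-1/2}+\sqrt{\eta L}\big)=O(L^{-1/4}).$$
■

### D. Proof of Lemma III.3

Let $(m_*,K_*)$ be either $(m',K)$ or $(m,L^2)$. Fix a real vector $f^\circ$ on $\mathbb Z_n$ with $\|f^\circ\|\le1$, and put $w=\min(|\hat f^\circ|,K_*)^2$. This function is even, with $\langle w\rangle\le1$ and $w\le K_*^2$. Define
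$$Q(\beta)=\sup_{z\in\mathbb R^n,\ \|z\|_\infty\le B/\sqrt k}\Big(\big\langle w\,|\widehat{\beta z}|^2\big\rangle^{1/2}-\|z\|\Big),$$
where $\beta z$ is the entrywise product. The function $Q$ is convex and $(K_*B/\sqrt k)$-Lipschitz.

Let $\Gamma$ be the off-diagonal part of the real symmetric matrix with entries $\langle w\chi_s\overline{\chi_t}\rangle$. The diagonal entries of that matrix are at most one. So for indicator vectors $\beta$,
$$Q(\beta)\le B\,\big(\|\Gamma_{S'\times S'}\|_{\infty\to1}/k\big)^{1/2}.$$
The operator norm of $\Gamma$ is at most $K_*^2$, so $\|\Gamma\|_{\infty\to1}\le nK_*^2$. Its columns have norm at most $\|w\|_{L^2}\le K_*$. By (c) and (3),
$$\mathbb EQ=O\big(B(pK_*^2)^{1/4}\big)=O(1/L).$$
By (a), $Q=O(1/L)$ except with probability $e^{-G}$, where $G=k/(2L^2K_*^2B^2)$.

The real vectors of norm at most one with at most $m_*$ nonzero entries have a $(1/L)$-net of size at most
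$$\binom n{m_*}(3L)^{m_*}=e^{O(m_*L)}.$$
For both choices of $(m_*,K_*)$, we have $m_*L=o(G)$ and $G\ge\log^2n$. Hence, except with probability $n^{-3}$, the bound on $Q$ holds for both choices and all net points $f^\circ$.

Moving $f^\circ$ by at most $1/L$ within the unit ball changes $w$ by at most $2/L$ in $L^1$. So when $S\subset S'$, every $f_*\in\mathbb R^S$ of norm at most one with at most $m_*$ nonzero entries, and every $z$ as in the lemma, satisfy
$$\big\langle\min(|\hat f_*|,K_*)^2\min(1,|\hat z|^2)\big\rangle=O(\|z\|^2+1/L).\tag{16}$$

Finally, write $f=f'+f''$, where $f'$ holds the $m'$ entries of largest modulus. Then $\|f''\|_\infty\le1/\sqrt{m'}$. Apply (16) to $f'$ with $(m',K)$ and to $f''$ with $(m,L^2)$. The proofs of Lemmas III.1 and III.2 each fail with probability $O(n^{-3})$, and those lemmas remove the two truncations at a total cost of $O(\Lambda^{-1/2})$. The inequality $|\hat f|^2\le2|\hat f'|^2+2|\hat f''|^2$ completes the proof. ■
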